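# Upwind Discretization of District Heating Control Problems: Wrong Optimal Values and a Sharp Condition on the Control Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the optimal values computed for a tree-shaped district heating network converge to the optimal value of the underlying transport equations. The state is discretized on quasi-uniform grids by upwind differences and the implicit Euler method, with $h=\Delta x+\Delta t$. The power of the depot is constant on intervals of length $\tau$. On every network with at least two consumers there are data for which the usual choice $\tau=\Delta t$ yields, on all sufficiently fine grids, at most a prescribed fraction of the true minimal cost. This happens for an open set of demands, although the scheme converges for each fixed control. If instead $\tau^2/h\to\infty$, the optimal values converge for a dense $G_\delta$ set of demands, and no weaker condition ensures this for all networks and data. The convergence results concern box-constrained controls, locally Lipschitz integral costs and consumer valves that saturate. The discrete solutions in the counterexample never reach saturation.

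## 1. Introduction

A district heating network carries hot water from a depot to its consumers, and the water in the pipes can store heat while fuel is cheap. Each consumer opens a valve until the requested power is delivered. The temperature is therefore transported with a velocity that depends on the temperatures at the ends of the network. Operating schedules are commonly computed by discretizing these equations and solving the resulting nonlinear program. This is justified only if the discrete optimal cost approaches the true one as the grid is refined.

Jäkle, Reichle and Volkwein [6] discretize the transport equations by upwind differences in space. Assuming solvability on the whole time interval, they prove that the resulting differential-algebraic equation (DAE) has optimal controls in $L^2$. Their computations use the implicit Euler method and show convergence as $\Delta t=\Delta x\to0$ for a test problem with a smooth known optimum. Convergence theorems such as [12] concern a DAE of fixed dimension and do not cover $\Delta x\to0$. Undiscretized models are analyzed in [1, 10], and [1] obtains optimal controls in special situations. Upwind discretizations are also used in [8, 13]. There the rate of change of the depot temperature is bounded or the control is a finite Fourier sum, which excludes the controls constructed below. In [2], schedules computed with finite differences are observed to violate temperature limits when they are simulated again. Piecewise constant inflow controls for transport with a random velocity are studied in [5].

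In other settings it is known that a convergent scheme need not give convergent controls; see [11] for elliptic problems and [15] for waves. The remedy of using two grids goes back to Glowinski's work on the wave equation [4]. There the obstruction is linear, whereas here it comes from the nonlinear coupling at a junction.

We consider the problem

$$
V(Q):=\inf\big\{J(T,q,P)\;\big|\;P\in\mathscr U_{\mathsf{ad}},\ (T,q)\text{ solves the network equations for }(P,Q)\big\},\tag{P}
$$

where $T$, $q$, $P$ and $Q$ denote the temperatures, the consumer flows, the power of the depot and the demands. Its discrete counterpart is $V_h(Q)$. Precise definitions are given in Sections 2 and 3.

The contributions of this paper are the following.

(i) For every tree network with at least two consumers and every $\delta>0$ we construct data such that $V_h\le\delta V$ and $V>0$ on all fine grids with $\tau=\Delta t$, for an open set of demands (Theorem 4.1). The cost is the fuel bill, with a bound on the flow of one consumer that may be penalized or imposed exactly. The space-discrete DAE has the same defect.

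(ii) If $\tau^2/h\to\infty$, then $V_h(Q)\to V(Q)$ at every point where $V$ is continuous in $L^\infty$, and these points form a dense $G_\delta$ set (Theorem 3.4). The condition is also necessary for convergence on a dense set of demands for all networks and data (Theorem 4.2). Here the valves saturate and there are no hard state constraints.

(iii) With a single consumer and a convex cost, no relation between $\tau$ and $h$ is needed, provided that the discrete minimizers do not saturate the valve (Theorem 3.5).

The mechanism behind (i) is as follows. A first train of short hot pulses makes the flow of consumer 1 oscillate. A second train is almost entirely cold and needs almost no fuel. It is timed so that its few hot parts pass the junction while consumer 1 draws little water. A slow second branch, which draws at a constant rate, then receives water that is hot on average. In the true system its consumer meets every cold part. In the discrete system, numerical diffusion delivers only the average.

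Section 2 treats the state equations and their discretization. Section 3 contains the convergence results and Section 4 the counterexample. Two lemmas are proved in the appendices.

## 2. The state equations and their discretization

### 2.1. Existence and uniqueness

The network has $N$ pipes and $K$ consumers. The forward pipes form a tree, directed away from the depot, whose leaves are the consumers. The return pipes form a tree with the same leaves, directed towards the depot. Exactly one pipe, indexed by $+$, leaves the depot, and exactly one, indexed by $-$, ends there. For $k\le K$, pipe $k$ is the forward pipe ending at consumer $k$.

We measure temperatures from the ambient temperature, and length along a pipe by the heat capacity of the water. Let $q_k$ be the heat capacity that flows through consumer $k$ per unit time. The velocity in pipe $i$ is then $v_i=\sum_{k\in K_i}q_k$, where $K_i$ is the set of consumers whose water uses that pipe. Pipe $i$ has length $L_i>0$ and loss coefficient $\kappa_i\ge0$. Its temperature satisfies

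$$
\partial_tT_i+v_i(t)\,\partial_xT_i+\kappa_iT_i=0\quad\text{in }(0,t_f)\times(0,L_i),\qquad T_i(0,\cdot)=T_i^0.\tag{2.1a}
$$

The inlet and outlet values $a_i=T_i(\cdot,0)$ and $b_i=T_i(\cdot,L_i)$ are coupled by

$$
\begin{aligned}
a_i&=b_j&&\text{if the forward pipe }i\text{ is fed by pipe }j,\\
a_i&=T_{\mathsf{ret}}&&\text{if the return pipe }i\text{ starts at a consumer},\\
v_ia_i&=\textstyle\sum_{j\text{ feeds }i}v_jb_j&&\text{for the other return pipes},\\
v_+(a_+-b_-)&=P&&\text{at the depot}.
\end{aligned}\tag{2.1b}
$$

The consumers obey

$$
q_k\,\varphi(b_k)=Q_k,\qquad \varphi(b):=\max\{b-T_{\mathsf{ret}},\theta_*\}.\tag{2.1c}
$$

The data satisfy $t_f,\theta_*,P_{\mathsf b}>0$, $T_{\mathsf{ret}}\in\mathbb R$ and $T_i^0\in L^\infty(0,L_i)$. Controls and demands are taken from

$$
\mathscr U_{\mathsf{ad}}=\{P\in L^2(0,t_f)\mid 0\le P\le P_{\mathsf b}\},\qquad
\mathscr Q=\{Q\in L^\infty(0,t_f;\mathbb R^K)\mid \operatorname*{ess\,inf}Q_k>0\text{ for all }k\}.
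$$

The set $\mathscr Q$ carries the $L^\infty$ topology.

**Remark 2.1.** System (2.1) is the thermal part of the model in [6], with $P$ the sum of the waste and gas powers. On a tree the pressures do not act back on it. The cut-off $\theta_*$ limits the opening of the valves and takes the place of the global solvability assumption in [6]. It has no effect as long as $b_k-T_{\mathsf{ret}}\ge\theta_*$. ◊

For flows between two positive constants, $M_i(t)=\int_0^tv_i$ is bi-Lipschitz. We understand (2.1a) along characteristics:

$$
\begin{aligned}
T_i(t,x)&=e^{-\kappa_it}U_i(M_i(t)-x),& b_i(t)&=e^{-\kappa_it}U_i(M_i(t)-L_i),\\
U_i(-x)&=T_i^0(x),& U_i(M_i(t))&=e^{\kappa_it}a_i(t).
\end{aligned}\tag{2.2}
$$

We call $U_i$ the *profile* and its argument the *label*. For given $(q,P)$, equations (2.1a) and (2.1b) are linear and can be solved pipe by pipe, first in the return tree and then in the forward tree. We call them the *transport system*.

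Throughout, $v_{\mathsf b}$ is an upper bound of $\sum_k\|Q_k\|_\infty/\theta_*$ for all demands under consideration, so that $v_i\le v_{\mathsf b}$. We put $d=\min_iL_i/(2v_{\mathsf b})$.

Well-posedness results for related models are given in [1, 10]. We include a proof for measurable data because we need its change of variables later.

**Theorem 2.2.** *For $P\in\mathscr U_{\mathsf{ad}}$ and $Q\in\mathscr Q$, system (2.1) has a unique bounded solution $(T,q)$. If the demands range between two fixed positive constants, the solutions are uniformly bounded and $(P,Q)\mapsto(T,q)$ is continuous from $L^1$ to $L^1$.*

*Proof.* Suppose the solution is known up to time $t_*$. On $[t_*,t_*+d]$ the outlet $b_i$ uses only labels below $M_i(t_*)$, where $U_i$ is known. Extend this part of $U_i$ by zero.

Fix a consumer and drop its index. Extend $Q$ by $1$ and set $E(t)=\int_0^tQ$. In terms of $z=E\circ M^{-1}$, equation (2.1c) is equivalent to

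$$
z'(\mu)=F(\mu,z(\mu)):=\varphi\big(e^{-\kappa E^{-1}(z(\mu))}U(\mu-L)\big),\qquad z(M(t_*))=E(t_*).\tag{2.3}
$$

For $z\ge0$ the function $F$ is measurable in $\mu$, uniformly Lipschitz in $z$, bounded, and at least $\theta_*$. Carathéodory's theorem [14, Theorem 54] gives a unique global solution, which is bi-Lipschitz. Then $M=z^{-1}\circ E$ determines $q$, $b$, $a$ and the profiles up to $t_*+d$. Finitely many steps give existence, uniqueness and the bound.

Let $(P^n,Q^n)\to(P,Q)$ in $L^1$. Assume inductively that $M_i^n(t_*)\to M_i(t_*)$ and that the known parts of the profiles converge in $L^1$. Gronwall's lemma in (2.3) gives $M_i^n\to M_i$ uniformly on the next interval. These maps are uniformly bi-Lipschitz. Approximating $U_i$ in $L^1$ by continuous functions, we obtain $b_i^n\to b_i$ in $L^1$. The flows and inlet values then converge by (2.1b) and (2.1c), and the new profiles and the temperatures converge by (2.2). ∎

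### 2.2. The discrete system

**Definition 2.3.** Fix $\nu\ge1$. A *grid* consists of a time step $\Delta t$, a control step $\tau\in\Delta t\,\mathbb N$ and mesh sizes $\Delta x_i=L_i/n_i$ with $\Delta x:=\max_i\Delta x_i\le\nu\min_i\Delta x_i$. We put $h=\Delta x+\Delta t$. A *refinement* is a sequence of grids with $h\to0$ and $\tau\to0$.

With $t_m=m\Delta t$ and $x_j=j\Delta x_i$, the scheme in pipe $i$ is

$$
\mathcal LT+\kappa T=0,\qquad(\mathcal Lw)_j^m:=\frac{w_j^m-w_j^{m-1}}{\Delta t}+v^m\,\frac{w_j^m-w_{j-1}^m}{\Delta x_i},\tag{2.4}
$$

for $1\le j\le n_i$ and $1\le m\le\lceil t_f/\Delta t\rceil$. Conditions (2.1b) and (2.1c) are imposed at each step, with $a^m=T_0^m$ and $b^m=T_{n_i}^m$. The data $T^0$ and $Q$ are replaced by cell averages. The control lies in the set $\mathscr U_{\mathsf{ad}}^\tau$ of admissible controls that are constant on the intervals $((l-1)\tau,l\tau]$. We identify grid functions with step functions on the cells $(t_{m-1},t_m]\times(x_{j-1},x_j]$.

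The scheme is monotone: if $\mathcal Lw\le0$, and $w\le0$ for $m=0$ and for $j=0$, then $w\le0$. Solutions of (2.4) satisfy $\mathcal L|T|\le0$, and summation gives

$$
\|T^m\|_{L^1}+\int_0^{t_m}v|b|\,\mathrm dt\le\|T^0\|_{L^1}+\int_0^{t_m}v|a|\,\mathrm dt.\tag{2.5}
$$

The next lemma uses the classical smoothing argument for monotone schemes; cf. [9].

**Lemma 2.4.** *Let $0<v^m\le v_{\mathsf b}$ and $h\le1$. Let $U$ be bounded with Lipschitz constant $\ell$, and put $U_j^m=U(M(t_m)-x_j)$.*

1) *If $\mathcal Lw\le0$, and $w_j^m\le U_j^m$ for $m=0$ and for $j=0$, then $w_j^m\le U_j^m+C\ell\sqrt h$ for all $j,m$. Here $C$ depends only on $v_{\mathsf b}$ and $L$.*
2) *If $T$ solves (2.4) and equals $e^{-\kappa t_m}U_j^m$ for $m=0$ and for $j=0$, then $|T_j^m-e^{-\kappa t_m}U_j^m|\le C(\ell\sqrt h+h\|U\|_\infty)$. Here $C$ also depends on $\kappa$ and $t_f$.*
3) *Let $T$ solve (2.4) with zero initial values, and let $a^l=0$ for $t_l\le t_*$, where $t_*\ge0$. Then $|b^m|\le C\sqrt h\max_{l\le m}|a^l|$ for $t_m\le t_*+d$.*

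*Proof.* 1) Mollifying $U$ at scale $\sqrt h$ gives $\bar U$ with $|\bar U-U|\le\ell\sqrt h$ and $|\bar U''|\le C\ell/\sqrt h$. Since $M(t_m)-M(t_{m-1})=v^m\Delta t$, Taylor's formula yields

$$
|(\mathcal L\bar U)_j^m|\le\tfrac12v^m(v^m\Delta t+\Delta x_i)\|\bar U''\|_\infty\le C_1v^m\ell\sqrt h.
$$

As $\mathcal Lx=v$, we can compare $w$ with $\bar U_j^m+\ell\sqrt h\,(1+C_1x_j)$.

2) The function $(1+\kappa\Delta t)^mT_j^m$ solves the lossless scheme with velocity $v/(1+\kappa\Delta t)$. This changes $M$ by $O(h)$, and $(1+\kappa\Delta t)^m=e^{\kappa t_m}+O(h)$. Apply 1) with both signs.

3) Apply 1) to $|T|$ up to step $m$. Take for $U$ the ramp that rises from $0$ at $M(t_*)-L/2$ to $\max_{l\le m}|a^l|$ at $M(t_*)$. ∎

In the following lemma the control may depend on the entire flow history, including its future. This is what will synchronize the pulses in Section 4.

**Lemma 2.5.** *Let $h$ be small, and let the demands range between two fixed positive constants. Then all discrete solutions are bounded, and their flows are bounded away from zero, uniformly in the grid, the control and the coefficients $\kappa_i\ge0$. For every continuous map $\Pi$ from positive discrete flows to $\mathscr U_{\mathsf{ad}}^\tau$ there is a discrete solution with $P=\Pi(q)$.*

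*Proof.* Consider more generally the system with $\varphi$ replaced by $\varphi_\Theta=\min\{\varphi,\Theta\}$, where $\theta_*\le\Theta\le\infty$. Let $\mathfrak b(t)$ be the maximum of $|b_i^m|$ over all $i$ and $0<t_m\le t$, or zero if there is no such step. The coupling conditions give $|a_i^m|\le C(1+\mathfrak b(t_m))$.

Split each $T_i$ into the part generated by the initial values and the inlet values up to time $t-d$, and the rest. Monotonicity and Lemma 2.4-3) give

$$
\mathfrak b(t)\le C\big(1+\mathfrak b(t-d)\big)+C\sqrt h\,\big(1+\mathfrak b(t)\big).
$$

For small $h$ this bounds $\mathfrak b$, and hence all temperatures, independently of $\Theta$.

Now choose a finite $\Theta$ so large that $\varphi_\Theta=\varphi$ within this bound. Given $q$, solve the discrete transport system for $(q,\Pi(q))$, and map $q$ to $(Q_k^m/\varphi_\Theta(b_k^m))_{k,m}$. This is a continuous self-map of the box $Q_k^m/\Theta\le q_k^m\le Q_k^m/\theta_*$. Brouwer's theorem gives a fixed point. ∎

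## 3. The optimization problem

**Assumption 3.1.** The cost is

$$
J(T,q,P)=\int_0^{t_f}f_0(t,q,P)\,\mathrm dt+\sum_{i=1}^N\int_0^{t_f}\!\!\int_0^{L_i}f_i(t,x,T_i)\,\mathrm dx\,\mathrm dt.
$$

The integrands are measurable. On bounded sets they are bounded, and they are Lipschitz in $(q,P)$ and $T_i$, respectively, uniformly in $(t,x)$.

This assumption holds from now on. It covers fuel costs, quadratic tracking of bounded targets and penalized state constraints. It makes $J$ Lipschitz in the $L^1$ norm on bounded subsets of $L^\infty$.

Let $V_h(Q)$ be the minimum of $J$ over all discrete solutions with $P\in\mathscr U_{\mathsf{ad}}^\tau$. The index $h$ stands for the whole grid. By Lemma 2.5, for small $h$ the minimum is taken over a non-empty compact set.

### 3.1. The backward error of the scheme

We show that a discrete solution with a sufficiently slow control is close to an exact solution for nearby demands.

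**Definition 3.2.** Along a refinement, a uniformly bounded sequence of functions $g^h$ on intervals of bounded length is *resolved* if there are functions $\tilde g^h$ with $\|g^h-\tilde g^h\|_{L^1}\to0$ and $\sqrt h\operatorname{Lip}(\tilde g^h)\to0$.

The $\tilde g^h$ can be taken uniformly bounded and defined on $\mathbb R$. The property is preserved under Lipschitz functions of finitely many sequences, uniformly bi-Lipschitz changes of variable, bounded perturbations that tend to zero in $L^1$, and the gluing of two intervals. We use two examples.

- A uniformly bounded sequence that converges in $L^1$ is resolved. To see this, mollify its limit at scale $h^{1/4}$.
- If $\tau^2/h\to\infty$, every sequence $P^h\in\mathscr U_{\mathsf{ad}}^\tau$ is resolved. Mollifying at scale $\lambda=(\tau\sqrt h)^{1/2}$ gives an $L^1$ error $O(\lambda/\tau)$ and a Lipschitz constant $O(1/\lambda)$.

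**Lemma 3.3.** *Let $Q\in\mathscr Q$, and let $(T^h,q^h,P^h)$ be discrete solutions with resolved controls. Let $\hat T^h$ be the exact solution of the transport system for $(q^h,P^h)$. Then*

$$
\|T^h-\hat T^h\|_{L^1}+\sum_k\big\|q_k^h\varphi(\hat b_k^h)-Q_k\big\|_{L^1}\to0.
$$

*Proof.* First consider one pipe with a resolved inlet $a^h$. By Lemma 2.5 the maps $M^h$ are uniformly bi-Lipschitz. Hence the profile formed by (2.2) from $T^0$ and $a^h$ is resolved. Let $\tilde U^h$ be its Lipschitz approximation.

The discrete solution with data sampled from $e^{-\kappa t}\tilde U^h(M^h(t)-x)$ is uniformly close to this function by Lemma 2.4-2). By (2.5) it is also $L^1$-close to $T^h$, both in the pipe and at the outlet. Thus $T^h$ and $b^h$ differ by $o(1)$ in $L^1$ from the exact solution with inlet $a^h$. In particular, $b^h$ is resolved.

Now suppose all inlets are resolved on $(0,t_*)$, which is trivially true for $t_*=0$. Setting their values to zero for $t_m>t_*$ gives inlets that are resolved on $(0,t_f)$. By Lemma 2.4-3) this changes the outlets by $O(\sqrt h)$ on $(0,t_*+d/2)$. Hence the outlets are resolved there, and by (2.1b) and (2.1c) so are the flows and the inlets. After finitely many steps all inlets are resolved on $(0,t_f)$.

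Finally, apply the first part pipe by pipe, in the order in which the transport system is solved. Since (2.2) depends $L^1$-Lipschitz continuously on the inlet, we get $T^h-\hat T^h\to0$ and $b^h-\hat b^h\to0$ in $L^1$. The claim follows because $q_k^h\varphi(b_k^h)\to Q_k$ in $L^1$. ∎

The error in the demands is so far small only in $L^1$. The next lemma makes it uniformly small. It is proved in Appendix A.

**Lemma 3.4.** *Let $Q\in\mathscr Q$, $0<q_{\mathsf a}<q_{\mathsf b}$ and $0<\gamma\le1/2$. There is a constant $C$ with the following property. Let $q_{\mathsf a}\le q_k\le q_{\mathsf b}$ and $P\in\mathscr U_{\mathsf{ad}}$, and let $\hat T$ solve the transport system for $(q,P)$. Then there is $\tilde Q\in\mathscr Q$ with $|Q_k/\tilde Q_k-1|\le\gamma$ such that the solution of (2.1) for $(P,\tilde Q)$ satisfies*

$$
\|\tilde T-\hat T\|_{L^1}+\|\tilde q-q\|_{L^1}\le C\sum_k\|q_k\varphi(\hat b_k)-Q_k\|_{L^1}.
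$$

### 3.2. Convergence of optimal values

**Theorem 3.5.** *Let a refinement and $Q\in\mathscr Q$ be given.*

1) *If $P^h\to P$ in $L^1$, the discrete solutions converge in $L^1$ to the solution of (2.1). In particular, $\limsup V_h(Q)\le V(Q)$.*
2) *If $\tau^2/h\to\infty$, then $\liminf V_h(Q)\ge\liminf_{\tilde Q\to Q}V(\tilde Q)$. Hence $V_h(Q)\to V(Q)$ whenever $V$ is continuous at $Q$.*
3) *The continuity points of $V$ form a dense $G_\delta$ subset of $\mathscr Q$.*

*Proof.* 1) The controls are resolved. In the notation of Lemma 3.3, $(\hat T^h,q^h)$ solves (2.1) exactly for $P^h$ and the demands $q_k^h\varphi(\hat b_k^h)$. These demands lie between positive constants and converge to $Q$ in $L^1$, so Theorem 2.2 applies. For the last assertion, approximate an arbitrary $P$ by its averages on the control grid.

2) Take discrete minimizers. Their controls are resolved. For fixed $\gamma$, Lemmas 3.3 and 3.4 give demands $\tilde Q^h$ with $|Q_k/\tilde Q_k^h-1|\le\gamma$ and $V(\tilde Q^h)\le V_h(Q)+o(1)$. Let $h\to0$ and then $\gamma\to0$.

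3) By Theorem 2.2, $V$ is finite and is an infimum of continuous functions on $\mathscr Q$. It is therefore upper semicontinuous. The set $\mathscr Q$ is open in a Banach space, so Baire's theorem on semicontinuous functions gives the claim. ∎

Without branching, the coupling conditions are linear in the heat fluxes, and weak convergence is enough.

**Theorem 3.6.** *Let $K=1$, and let the integrands be convex in $(q,P)$ and $T_i$, respectively. Along an arbitrary refinement, let $(T^h,q^h,P^h)$ be discrete minimizers with $b_1^h-T_{\mathsf{ret}}\ge\theta_*$. Then $V_h(Q)\to V(Q)$, and every weak accumulation point of $(P^h)$ solves (P).*

*Proof.* All velocities equal $q^h$. Any subsequence has a further subsequence along which $(T^h,q^h,P^h)$ converges weakly\* to some $(T,q,P)$ and the fluxes $q^ha_i^h$, $q^hb_i^h$ converge weakly\*. Then $M^h\to M$ uniformly. Since $q$ is bounded away from zero, we may write the limits of the fluxes as $qa_i$ and $qb_i$.

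Conditions (2.1b), the equation $q^hb_1^h-T_{\mathsf{ret}}q^h=Q^h$ and the inequality $\theta_*q^h\le Q^h$ can all be written as linear relations between these quantities. Hence the limit satisfies (2.1b) and (2.1c).

For $\Psi\in C_c^\infty(\mathbb R)$ put $\psi=e^{\kappa t}\Psi(M^h(t)-x)$. Multiply (2.4) by $\psi(t_{m-1},x_j)$ and sum by parts. This gives

$$
\int_0^LT^h(t,\cdot)\psi(t,\cdot)\,\mathrm dx+\int_0^tq^hb^h\psi(\cdot,L)\,\mathrm ds=\int_0^LT^0(x)\Psi(-x)\,\mathrm dx+\int_0^tq^ha^h\psi(\cdot,0)\,\mathrm ds+O(h).
$$

The functions $\psi$ converge uniformly, so the limit satisfies this identity without the error term for almost all $t$. Substituting the label in each integral and varying $\Psi$ yields (2.2). Thus the limit solves (2.1). By convexity, $V\le J(T,q,P)\le\liminf V_h$ along the subsequence. Theorem 3.5-1) completes the proof. ∎

## 4. Optimization of branching networks

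We now consider the fuel cost with a penalized bound on one flow,

$$
J=\int_0^{t_f}\omega(t)P(t)+\varrho\max\{q_2(t)-q_{\max},0\}\,\mathrm dt.\tag{4.1}
$$

**Theorem 4.1.** *Let a network with $K\ge2$ and arbitrary $L_i>0$, $\kappa_i\ge0$ be given, together with $T_{\mathsf{ret}}$, $\nu$ and $\delta>0$. Then there are*

- *positive numbers $t_f,\theta_*,P_{\mathsf b},\varrho,q_{\max},c,h_0$,*
- *initial temperatures that are constant in each of the two trees,*
- *a price $\omega$ taking two positive values, and*
- *an open set $\mathscr B\subset\mathscr Q$ containing a constant demand,*

*such that for all $Q\in\mathscr B$ and all grids with $h\le h_0$ and $\tau^2\le ch$,*

$$
V(Q)>0\qquad\text{and}\qquad V_h(Q)\le\delta\,V(Q).
$$

*The upper bound is achieved by discrete solutions with $q_2<q_{\max}$ and $b_k-T_{\mathsf{ret}}>\theta_*$ for all $k$. If all $\kappa_i$ vanish, $c$ can be prescribed arbitrarily.*

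The choice $\tau=\Delta t$ satisfies $\tau^2\le ch$ as soon as $h\le c$, whatever the ratio of $\Delta t$ and $\Delta x$. Together with Section 3 we obtain the sharp condition.

**Theorem 4.2.** *For a refinement the following are equivalent.*

1) *$\tau^2/(\Delta x+\Delta t)\to\infty$.*
2) *For all networks and data as in Section 2 and all costs satisfying Assumption 3.1, $V_h\to V$ on a dense subset of $\mathscr Q$.*

*Proof.* Theorem 3.5 shows that 1) implies 2). If 1) fails, a subsequence satisfies $\tau^2\le ch$ for some $c$. Theorem 4.1 for a lossless network and $\delta=1/2$ then gives an open set of demands on which convergence fails. ∎

The proof of Theorem 4.1 uses an estimate for the averaging caused by numerical diffusion. It is proved in Appendix B.

**Lemma 4.3.** *In pipe $i$, let $\mathcal Lw\ge0$, $w^0\ge0$ and $\Delta t\,v^mw_0^m\ge S^m-S^{m-1}$. Assume that $S^0=0$, $|S^m|\le S_*$, and $S^m=S^{m_0}$ for $m\ge m_0$. Let $m_1\ge m_0+2$, and let $v^m\ge v_{\mathsf a}>0$ for $m_0<m\le m_1$. Then*

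$$
w_j^m\ge-\frac{3S_*}{\sqrt{(m_1-m_0)\Delta t\;v_{\mathsf a}(\Delta x_i+v_{\mathsf a}\Delta t)}}\qquad\text{for all }m\ge m_1,\ j\ge1.
$$

*Proof of Theorem 4.1.*

**Step 1: Rescaling.** Replace $T,q,P,Q,\omega$ by $T(\lambda t,x)$, $\lambda q(\lambda t)$, $\lambda P(\lambda t)$, $\lambda Q(\lambda t)$, $\omega(\lambda t)$. Multiply $\kappa_i,P_{\mathsf b},q_{\max}$ by $\lambda$, and divide $t_f,\Delta t,\tau$ by $\lambda$. This maps exact and discrete solutions to solutions with the same cost. The quotient $\tau^2/h$ of the old grid is at most $\max\{\lambda,\lambda^2\}$ times that of the new one.

It therefore suffices to construct data that work for some $c>0$ and all sufficiently small $\kappa_i\ge0$. A large $\lambda$ then gives the prescribed losses. In the lossless case, a small $\lambda$ gives the prescribed $c$.

**Step 2: The data.** Let $\Gamma$ be the path from the depot to consumer 1. The path to consumer 2 leaves $\Gamma$ at a node $X$ through a pipe $e$. Let $A>0$ and $B>0$ be the lengths of $\Gamma$ before and after $X$, and put

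$$
\beta=\min\{A,B\}/10,\qquad\alpha=\min\{\delta,1\}/63.
$$

We choose, in this order, $\Lambda$ large, $\eta$ small, $\varepsilon$ small and $h_0$ small. Constants $C$ are independent of these four parameters and of the grid. Constants in $O(\varepsilon)$ may depend on $\Lambda$ and $\eta$. Terms that vanish with $h$ are absorbed into $O(\varepsilon)$.

Write $\theta=T-T_{\mathsf{ret}}$, with values $\theta_+$ at the exit of the depot, $\theta_X$ at $X$ and $\theta_k$ at consumer $k$. Initially $\theta=1$ in the forward tree and $\theta=0$ in the return tree. Set

$$
\theta_*=\alpha/2,\qquad P_{\mathsf b}=4/\alpha,\qquad q_{\max}=2\eta,\qquad\bar Q_1=1,\qquad\bar Q_k=\eta\quad(k\ge2).
$$

We require $\bar q:=\sum_k\bar Q_k\le5/4$ and $\varepsilon\le1/4$, and we assume

$$
\kappa_i\le\varepsilon,\qquad\|Q_k/\bar Q_k-1\|_\infty<\varepsilon,\qquad\tau\le\varepsilon\sqrt h.
$$

The last two conditions define $\mathscr B$ and $c$. Every exact or discrete solution then has $v_i\le P_{\mathsf b}$ and $q_k\le C\eta$ for $k\ge2$. By the uniform bounds of Section 2, the loss terms are $O(\varepsilon)$. In particular, $\theta=O(\varepsilon)$ in the return tree.

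We use the times

$$
t_{\mathsf a}=B+6\beta,\quad t_{\mathsf b}=\frac{4(A+B+8\beta)}\alpha,\quad t_{\mathsf c}=t_{\mathsf b}+\Lambda^4+1,\quad t_f=t_{\mathsf a}+\frac{2(P_{\mathsf b}+1)}\eta\sum_iL_i.
$$

For small $\eta$ we have $t_f>t_{\mathsf c}$, and water needs longer than $t_{\mathsf c}+\beta$ to cross any forward pipe off $\Gamma$. The price is $\omega=1$ on $\mathscr I=[B+3\beta,B+4\beta]$ and $\omega=\alpha\beta/(P_{\mathsf b}t_f)$ elsewhere.

**Step 3: The true cost is at least $\beta/3$.** Consider the exact solution for any control. A consumer sees $\theta_k=1+O(\varepsilon)$ until water that left the depot after time $0$ arrives. At consumer 1 this takes at least the time $(A+B)/(1+C\eta+O(\varepsilon))>t_{\mathsf a}$, and at the others it takes longer than $t_{\mathsf c}$. Hence $v_+=\bar q+O(\varepsilon)$ on $(0,t_{\mathsf a})$. Water leaving at time $s<t_{\mathsf a}$ therefore has $\theta=P(s)/\bar q+O(\varepsilon)$ throughout the forward tree.

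Until the water that left at $t_{\mathsf a}$ reaches consumer 2, we thus have $q_2\ge\eta/(2(P_{\mathsf b}+1))$. So this water arrives before $t_f$. On $(0,t_{\mathsf a})$ the derivative of the arrival time with respect to $s$ is a product of quotients of velocities. It is therefore at least some $c_1>0$ that is independent of $P$ and $\varepsilon$.

If $s\in\mathscr I$ and $P(s)\le1/3$, then $q_2\ge5\eta/2$ when this water arrives. With $\varrho=2/(3c_1\eta)$ we obtain

$$
J\ge\tfrac13\,\big|\mathscr I\cap\{P>\tfrac13\}\big|+\varrho\,c_1\tfrac\eta2\,\big|\mathscr I\cap\{P\le\tfrac13\}\big|=\frac\beta3.\tag{4.2}
$$

**Step 4: The discrete control.** Let $\zeta$ be the 1-periodic function with $\zeta(y)=\max\{1-|y|/\alpha,0\}$ for $|y|\le1/2$. Then $\int_0^1\zeta=\alpha$ and $\int_0^1\zeta^2=2\alpha/3$. The functions $Y=\zeta/\alpha$ and $Z=\alpha-1+3\zeta$ therefore satisfy

$$
\int_0^1Z\,(1+Y)\,\mathrm dy=5\alpha>0.\tag{4.3}
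$$

Take trapezoidal cut-off functions $\chi_1$ and $\chi_2$. The first has support $[0,7\beta]$ and equals 1 on $[\beta,6\beta]$. The second has support $[B+2\beta,B+5\beta]$ and equals 1 on $\mathscr I$. Their supports are disjoint.

Given positive discrete flows $q$, extend them by $\bar Q$ to all real times, and put $\mu(t)=\int_0^tq_1$. Consider a particle that leaves the depot at time $s\in\mathbb R$ and moves along $\Gamma$ exactly with the velocities $v_i$. Let $r_X(s)$ and $r_1(s)$ be its arrival times at $X$ and at consumer 1. With $\Phi_X=\mu\circ r_X$, $\Phi_1=\mu\circ r_1$ and $p=\Lambda\sqrt h$, define

$$
g_1(s)=1+\chi_1(s)\,Y\big(\Phi_1(s)/p\big),\qquad g(s)=g_1(s)+\chi_2(s)\,Z\big(\Phi_X(s)/p\big).
$$

Then $\alpha\le g\le1+1/\alpha$.

On a control interval with left end point $s$, let $\Pi(q)=\bar q\,g(s)$ if $s<t_{\mathsf a}$, and $\Pi(q)=P_{\mathsf b}$ otherwise. This is a continuous map into $\mathscr U_{\mathsf{ad}}^\tau$. By Lemma 2.5 there is a discrete solution with $P=\Pi(q)$. The rest of the proof concerns this solution.

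**Step 5: Comparison along a path.** The particle $s$ has a label $\xi_i(s)$ in each pipe it visits. For consecutive forward pipes $i,i'$ we have $\mathrm d\xi_{i'}/\mathrm d\xi_i=v_{i'}/v_i\le1$, evaluated at the time of passage. Hence $\Phi_1=\xi_1+L_1$ is 1-Lipschitz in every label on $\Gamma$. Since $q_1\le v_i$ on $\Gamma$, the function $\Phi_X$ is 1-Lipschitz in every label before $X$. Moreover, $s$ is Lipschitz in each label, uniformly in $h$.

For small $h$, therefore, $g_1$ has Lipschitz constant at most $C/p$ in all labels on $\Gamma$. The same holds for $g$ in all labels before $X$.

Consider any forward path starting at the depot, and let $\sigma(t)$ be the departure time of the particle that reaches its end at time $t$. We use the following statement.

> (∗) Let $G$ be bounded uniformly in $h$, equal to 1 for $s\le0$, and Lipschitz with constant $\ell\le C/p$ in all labels of the path. If $\theta_+(t_m)\le G(t_m)+O(\varepsilon)$ for $0<t_m\le s_0$, then at the end of the path
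> $$\theta(t)\le G(\sigma(t))+C\ell\sqrt h+O(\varepsilon)\quad\text{whenever }\sigma(t)\le s_0-\beta.$$
> The corresponding lower bound also holds, and $s_0=\infty$ is allowed.

To prove it, add to $G$ a nonnegative ramp that vanishes for $s\le s_0-\beta$ and makes the sum exceed all temperatures for $s\ge s_0$. Then apply Lemma 2.4-1) pipe by pipe. The ramp contributes $O(\sqrt h)$. The losses are compensated by a term $O(\varepsilon)t$, and passing from grid times to arbitrary times contributes $O((1+\ell)h)$. The constant in Lemma 2.4-1) does not depend on $t_f$, so $C$ is independent of $\eta$.

**Step 6: The flows are initially steady.** Apply (∗) with $G=1$ and $s_0=0$. Every forward pipe off $\Gamma$ has outlet value $\theta=1+O(\varepsilon)$ up to time $t_{\mathsf c}$. In particular,

$$
q_k=\eta\,(1+O(\varepsilon))\quad\text{on }(0,t_{\mathsf c})\text{ for }k\ge2.\tag{4.4}
$$

On $\Gamma$ we have $0\le v_i-q_1\le C\eta$. Integrating along a particle with $s\ge-\beta$ gives

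$$
0\le\mu(s)+A-\Phi_X(s)\le C\eta,\qquad0\le\mu(s)+A+B-\Phi_1(s)\le C\eta.\tag{4.5}
$$

Here the left inequalities always hold. The right ones hold if the corresponding arrival time is at most $t_{\mathsf b}$.

By (∗), $q_1=1+O(\varepsilon)$ and $\mu(t)=t+O(\varepsilon)$ up to time $\min\{r_1(-\beta),t_f\}$. If $r_1(-\beta)\le t_{\mathsf a}+\beta=B+7\beta$, then (4.5) would give $r_1(-\beta)\ge A+B-\beta-C\eta-O(\varepsilon)$. This contradicts $A\ge10\beta$. Thus

$$
q_1=1+O(\varepsilon),\qquad v_+=\bar q+O(\varepsilon)\qquad\text{on }(0,t_{\mathsf a}+\beta).\tag{4.6}
$$

The function $g$ varies by at most $C\tau/p=O(\varepsilon)$ on a control interval. Also $P_{\mathsf b}/v_+\ge1=g$ after $t_{\mathsf a}$. The depot equation therefore yields

$$
\theta_+=g+O(\varepsilon)\ \text{ up to time }t_{\mathsf a},\qquad\theta_+\ge g-O(\varepsilon)\ \text{ at all times}.\tag{4.7}
$$

By monotonicity, $\theta\ge\alpha-O(\varepsilon)>\theta_*$ in the whole forward tree. So no valve saturates.

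**Step 7: The two pulse trains meet.** We have $g=g_1$ for $s\le8\beta$. By (∗) and (4.7),

$$
\big|\theta_1(t)-g_1(r_1^{-1}(t))\big|\le C/\Lambda+O(\varepsilon)\qquad\text{for }t\le\min\{r_1(7\beta),t_f\}.\tag{4.8}
$$

For these times $\theta_1\le3/\alpha$, and hence $q_1\ge\alpha/4$. By (4.5) and (4.6), $\mu(r_1(7\beta))<A+B+8\beta$. It follows that $r_1(7\beta)\le t_{\mathsf b}$.

The second train passes $X$ during the interval $\mathscr W=r_X(\operatorname{supp}\chi_2)$. From (4.5) and (4.6) we first get $\Phi_X(B+5\beta)<\Phi_1(6\beta)$, so $\mathscr W$ ends before $t_{\mathsf b}$. The same inequalities then give $\Phi_X(B+2\beta)>\Phi_1(\beta)$. Since $\mu$ is increasing, $\mathscr W\subset r_1([\beta,6\beta])$.

On $\mathscr W$ we therefore have $g_1(r_1^{-1}(t))=1+Y(\mu(t)/p)$. The consumer equation $\mu'\theta_1=1+O(\varepsilon)$ and (4.8) give

$$
\big|\mu'(t)\big(1+Y(\mu(t)/p)\big)-1\big|\le C/\Lambda+O(\varepsilon)\qquad\text{on }\mathscr W.\tag{4.9}
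$$

**Step 8: The fuel cost.** For $s\in\mathscr I$, the derivative $\Phi_X'(s)$ is $v_+(s)$ times the quotients of velocities from Step 5, the last of which has numerator $q_1$. Each quotient lies in $[1-C\eta,1]$, because $q_1\ge\alpha/4$ at the relevant times. Thus $1/2\le\Phi_X'\le2$ on $\mathscr I$, and

$$
\int_{\mathscr I}\zeta(\Phi_X(s)/p)\,\mathrm ds\le2\alpha(2\beta+p).
$$

On $\mathscr I$ we have $g=\alpha+3\zeta(\Phi_X/p)$. Hence $\int_{\mathscr I}P\le13\bar q\alpha\beta+O(\varepsilon)\le20\alpha\beta$, and

$$
\int_0^{t_f}\omega P\,\mathrm dt\le21\alpha\beta.\tag{4.10}
$$

**Step 9: Consumer 2 stays warm.** Put $\chi=\chi_2\circ r_X^{-1}$, which vanishes outside $\mathscr W$. By (4.7) and (∗) with $s_0=\infty$,

$$
\theta_X(t)\ge1+\chi(t)\,Z(\mu(t)/p)-C/\Lambda-O(\varepsilon)\qquad\text{for all }t.
$$

By (4.4), $v_e=\eta_e(1+O(\varepsilon))$ on $(0,t_{\mathsf c})$, where $\eta_e=|K_e|\,\eta$. By (4.3) there is a periodic function $H$ with $|H|\le C$ and $Z(1+Y)\ge H'$. Using (4.9), we obtain for large $\Lambda$ and small $\varepsilon$

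$$
v_e\big(\theta_X-\tfrac34\big)\ \ge\ \eta_e\,\chi\,\mu'\,[Z(1+Y)](\mu/p)\ \ge\ \eta_e\,p\,\chi\,\frac{\mathrm d}{\mathrm dt}H(\mu/p)=:S'
$$

at almost all times. Normalize $S(0)=0$. The total variation of $\chi$ is 2, so integration by parts gives $|S|\le C\eta p$. Moreover, $S$ is constant after $t_{\mathsf b}$.

Apply Lemma 4.3 in pipe $e$ to $w=\theta-3/4+O(\varepsilon)t$, where the last term compensates the losses. Take $S^m=S(t_m)$ and $v_{\mathsf a}=\eta/2$, and let $t_{m_0}$ and $t_{m_1}$ be the first and last grid times in $[t_{\mathsf b},t_{\mathsf c}]$. Then $(m_1-m_0)\Delta t\ge\Lambda^4$ and $v_{\mathsf a}(\Delta x_e+v_{\mathsf a}\Delta t)\ge\eta^2h/(4\nu)$. From step $m_1$ on,

$$
w\ge-\frac{C\eta p}{\Lambda^2\eta\sqrt h}=-\frac C\Lambda.
$$

Before that step the outlet value of pipe $e$ is $1+O(\varepsilon)$ by Step 6. It is therefore always at least $3/4-C/\Lambda-O(\varepsilon)$. Monotonicity in the following pipes gives $\theta_2\ge2/3$, and so $q_2\le\frac32(1+\varepsilon)\eta<q_{\max}$.

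The penalty in (4.1) thus vanishes. By (4.10) and (4.2), $V_h\le21\alpha\beta\le63\alpha V\le\delta V$. ∎

**Remark 4.4.**

1) The gap persists if the pure fuel cost is minimized under the hard constraints $q_2\le q_{\max}$ and $b_k-T_{\mathsf{ret}}\ge\theta_*$, which make the cut-off irrelevant. The discrete solutions above are feasible, and (4.2) still holds. The continuous problem is feasible as well, since $P=P_{\mathsf b}$ gives $\theta\ge1-O(\varepsilon)$ in the forward tree.

2) The space-discrete DAE with controls in $\mathscr U_{\mathsf{ad}}$, as studied in [6], has the same gap. Fix $\Delta x<h_0$ and $\tau^2\le c\,\Delta x$, and let $\Delta t\to0$. The controls lie in a compact finite-dimensional set, and the cell temperatures have bounded difference quotients in time. A subsequence converges to a solution of the DAE on $[0,t_f]$ with cost at most $\delta V$.

3) All solutions are uniformly bounded. Hence the theorem remains true, with $2\delta$ in place of $\delta$, if quadratic tracking terms with sufficiently small weights are added to (4.1).

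4) For small $\delta$ the construction uses large ratios of temperatures, prices and demands. It does not estimate the gap for a particular operating network. We also leave open whether $V_h\to V$ can fail at a discontinuity point of $V$ when $\tau^2/h\to\infty$. ◊

## A. Proof of Lemma 3.4

Let $\varepsilon=\sum_k\|q_k\varphi(\hat b_k)-Q_k\|_{L^1}$. We construct $\tilde Q$ on successive intervals of length $d$, with $v_{\mathsf b}$ chosen for the demands $2Q$. The perturbation is a sliding-mode feedback, in the sense of Filippov [3], which keeps $\tilde M_k$ equal to $M_k$ most of the time.

Call $t$ *bad* if $\tilde M_k(t)\ne M_k(t)$ for some $k$, or $\tilde b_i(t)\ne\hat b_i(t)$ for some $i$. At almost every other time $\tilde q=q$, and hence $\tilde a=\hat a$.

Suppose $\tilde Q$ has been constructed up to $t_*$ and the bad times so far have measure at most $C\varepsilon$. Then $|\tilde M_i(t_*)-M_i(t_*)|\le C\varepsilon$. Extend $\hat U_i$ by zero. By (2.2), $\tilde U_i=\hat U_i$ on $(-L_i,\tilde M_i(t_*))$ outside an exceptional set of measure at most $C\varepsilon$.

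Fix a consumer and drop its index. Extend the known part of $\tilde U$ by $\hat U$. Define $F$ as in (2.3) with this profile and with the primitive $E$ of the unperturbed demand $Q$. The function $z=E\circ M^{-1}$ has derivative $(Q/q)\circ M^{-1}$. Therefore

$$
z'=F(\mu,z)+r,\qquad\|r\|_{L^1}\le C\varepsilon.
$$

Continue $z$ beyond $M(t_f)$ with $r=0$. On $[\mu_*,\mu_*+L]$, where $\mu_*=\tilde M(t_*)$, we solve

$$
\tilde z'=(1+u)F(\mu,\tilde z),\qquad\tilde z(\mu_*)=E(t_*),
$$

with $|u|\le\gamma$ and with $u=-\gamma\operatorname{sign}y$ wherever $y:=\tilde z-z$ is nonzero. To obtain a solution, replace $\operatorname{sign}y$ by $\max\{-1,\min\{1,y/\lambda\}\}$ and apply Carathéodory's theorem. As $\lambda\to0$, a subsequence of the solutions converges uniformly and the corresponding $u$ converge weakly\*. The limit has the required properties.

Since $F\ge\theta_*$ and $E(t_*)=z(M(t_*))$, we have

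$$
|y|'\le C|y|+|r|-\gamma\theta_*\mathbf 1_{\{y\ne0\}},\qquad|y(\mu_*)|\le C\varepsilon.
$$

Gronwall's lemma gives $|y|\le C\varepsilon$. Integrating the inequality then gives $|\{y\ne0\}|\le C\varepsilon/\gamma$.

On $[t_*,t_*+d]\cap[0,t_f]$ put $\tilde M=\tilde z^{-1}\circ E$ and $\tilde Q=Q/(1+u\circ\tilde M)$. Then $\tilde M'\varphi(\tilde b)=\tilde Q$, and only the known part of the profile is used. Doing this for every consumer continues the solution of (2.1) for $(P,\tilde Q)$.

If $y(\tilde M(t))=0$, then $z(\tilde M(t))=E(t)=z(M(t))$, so $\tilde M(t)=M(t)$. If this holds for all consumers, then $\tilde b_i(t)=\hat b_i(t)$ unless $\tilde M_i(t)-L_i$ is an exceptional label. The maps $\tilde M_i$ are uniformly bi-Lipschitz. Hence the bad times up to $t_*+d$ again have measure at most $C\varepsilon$, with a new constant depending on $\gamma$.

After finitely many steps, (2.2) shows that $(\tilde T,\tilde q)=(\hat T,q)$ outside sets of measure at most $C\varepsilon$. All these functions are uniformly bounded, which proves the lemma. ∎

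## B. Proof of Lemma 4.3

By monotonicity we may assume equality in the three inequalities imposed on $w$. We may also continue the scheme to all $j\ge1$, since later cells do not affect earlier ones. Put

$$
W_j^m=S^m-\Delta x_i\sum_{l=1}^jw_l^m.
$$

Then $W_j^m-W_{j-1}^m=-\Delta x_i\,w_j^m$, and summing the scheme gives $W_j^m-W_j^{m-1}=\Delta t\,v^mw_j^m$. Hence $\mathcal LW=0$, $W^0=0$ and $W_0^m=S^m$. It follows that $|W|\le S_*$.

For $m\ge m_0$ extend $W^m$ by the constant $S^{m_0}$ to $j<0$. For $m>m_0$ the scheme then reads $W^m=\pi_m*W^{m-1}$, with the geometric distribution

$$
\pi_m(l)=\frac{\lambda_m^l}{(1+\lambda_m)^{l+1}}\quad(l\ge0),\qquad\lambda_m=\frac{v^m\Delta t}{\Delta x_i}.
$$

Let $D$ be the convolution of the $n=m_1-m_0$ distributions $\pi_m$ with $m_0<m\le m_1$. Convolutions of log-concave distributions on $\mathbb Z$ are log-concave and hence unimodal [7]. Thus $\sum_l|D(l)-D(l-1)|=2\max D$.

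Let $\lambda=v_{\mathsf a}\Delta t/\Delta x_i$. For $|y|\le\pi$, the Fourier transforms of these distributions satisfy

$$
|\hat\pi_m(y)|^{-2}=1+2\lambda_m(1+\lambda_m)(1-\cos y)\ge1+4\lambda(1+\lambda)y^2/\pi^2.
$$

Since $n\ge2$, Fourier inversion and Bernoulli's inequality give

$$
2\max D\le\frac1\pi\int_{\mathbb R}\frac{\mathrm dy}{1+2n\lambda(1+\lambda)y^2/\pi^2}=\frac\pi{\sqrt{2n\lambda(1+\lambda)}}.
$$

We have $|w_j^{m_1}|\le2S_*\max D/\Delta x_i$ and $\Delta x_i^2\,n\lambda(1+\lambda)=n\Delta t\,v_{\mathsf a}(\Delta x_i+v_{\mathsf a}\Delta t)$. This is the claimed bound for $m=m_1$. The later inlet values vanish, so monotonicity preserves it for $m>m_1$. ∎
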